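# CONDITIONAL EXPECTATIONS WITHOUT PATHWISE DERIVATIVES: MINIMAX RATES FOR AFFINE OUTPUTS WITH UNIMODAL INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of a conditional expectation of a bounded performance from $N$ stored simulation runs that record an input and the outputs, but no derivative. The conditioning output is affine in the input, with an unrestricted hidden intercept and a hidden slope that ranges over an interval away from zero. For every known unimodal input density satisfying a smoothness condition, we show that the minimax mean squared error is of order $J_N/N$, where $J_N$ is a truncated form of Krein's logarithmic integral. An unbiased weight with finite variance exists exactly when the full integral is finite. Compared with the generalized likelihood ratio method, omitting the derivative costs a constant factor for Student inputs, $\log\log N$ for logistic inputs, $\sqrt{\log N}$ for normal inputs, and $\log N$ for lognormal inputs.

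## 1 INTRODUCTION

Simulation runs are often stored and later used for forecasts that were not planned when the runs were made. A typical forecast is the expectation of one output given that another takes a specified value. The conditioning event has probability zero, so the stored runs must be reweighted, and the accuracy that can be reached depends on what was recorded.

Two methods that attain mean squared error $O(1/N)$ mark the starting point of this paper. The conditional density method (CDM) of Daveloose et al. (2019) uses only the outputs and the inputs whose density is known. It requires the conditioning output to be additive in one such input, up to a monotone transformation. Zhou, Fu, and Ryzhov (2021) remove additivity by means of the generalized likelihood ratio (GLR) method of Peng et al. (2018), but their weight contains pathwise derivatives of the output. Malliavin weights (Fournié et al. 2001; Krishnamurthy and Snow 2026), Leibniz-rule extensions of GLR (Ren and Fu 2025), and conditional Monte Carlo (L'Ecuyer et al. 2022) likewise use derivatives of the output or further knowledge of the output function. A file of inputs and outputs does not provide these.

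We ask whether the rate of GLR can be kept, beyond the additive case, with only the data used by CDM. We answer this for outputs $G=A+BU$, where the input $U$ is recorded, the intercept $A$ is hidden and unrestricted, and the hidden slope $B$ ranges over an interval away from zero. If $U$ has a known unimodal density $f$ satisfying Assumption 2 below, the minimax mean squared error for bounded performances is, up to constant factors,

$$
\frac1N\left(1+\int_{\mathbb R}\frac{\min\{\log(\max f/f(u)),\ \log N\}}{1+u^2}\,du\right).
$$

When both tails of $f$ are heavy enough, the derivative is therefore unnecessary, and we construct an exactly unbiased weight without it. Otherwise no estimator matches GLR, even if the output is additive on all but a vanishing fraction of the runs. Two further results delimit the model. A bounded hidden nonlinear term rules out unbiased weights for every continuous input density. Confining $(A,B)$ to a compact set restores them for positive analytic densities.

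The closest statistical work is of three kinds. Root-$N$ density estimators exploit an additive error or a known function of observed variables (Frees 1994; Escanciano and Jacho-Chávez 2012). Our model is instead the random coefficient regression of Beran and Hall (1992). There, the tails of the regressor are known to affect the estimation of the coefficient density (Holzmann and Meister 2020; Gaillac and Gautier 2022), which is a different target with slower rates. Finally, the rate $\sqrt{\log N}/N$ is known for normal mixture densities (Kim 2014). That lower bound has the normal variable unobserved, whereas here it is observed, which restores the rate $1/N$ when $B$ is constant. To our knowledge, neither the rate above nor the criterion for an unbiased weight was known.

The tools are classical. The upper bound combines superkernels (Ibragimov and Khas'minskii 1983; Devroye 1992) with the sinc products of Ingham (1934). The lower bound uses a quantitative form of Beurling's gap theorem, obtained by following its proof through Cauchy transforms; see Koosis (1988) for that theorem and for Krein's integral.

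Section 2 sets up the model. Section 3 proves the upper and lower bounds, Section 4 works through three examples, and Section 5 concludes.

## 2 ESTIMATION FROM INPUTS AND OUTPUTS

This section defines the estimation problem and recalls what is possible when the derivative is recorded.

### 2.1 Problem Formulation

Zhou, Fu, and Ryzhov (2021) estimate $\mathbb E[g_1(X,Y)\mid g_2(U,V)=\alpha]$, where $(X,U)$ is independent of $(Y,V)$. CDM covers $g_2(u,v)=\tau^{-1}(g^*(v)+u)$ with $\tau$ strictly increasing. We allow

$$
g_2(u,v)=\tau^{-1}\big(g^*(v)+g^{**}(v)\,u\big),
$$

with $\tau$ known and $V$ unrecorded. Put $H=g_1(X,Y)$, $A=g^*(V)-\tau(\alpha)$ and $B=g^{**}(V)$. The conditioning event becomes $A+BU=0$.

**Assumption 1**

(i) $G=A+BU$, where $U$ is independent of $(H,A,B)$ and has a known density $f$.

(ii) The data are $N\ge2$ independent copies of $(H,U,G)$.

Part (i) holds if $X$ and $U$ are independent. It also covers the case where $U-\mathbb E[U\mid X]$ is independent of $X$, as for normal pairs. One uses this residual as the input and adds $B\,\mathbb E[U\mid X]$ to $A$.

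**Assumption 2**

(i) $f$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.

(ii) $f$ is locally absolutely continuous, and $(1+|u|)|f'(u)|\le C_f\sqrt{f(u)}$ for some constant $C_f$.

Placing the mode at zero loses nothing, because a shift of $U$ is absorbed by $A$. The density may vanish outside an interval. Assumptions 1 and 2 are in force through Section 4.1.

The density of $a+bU$ at zero is $d(a,b)=f(-a/b)/|b|$. If $H$ is bounded and $B$ is bounded away from zero, dominated convergence gives

$$
\theta:=\mathbb E[H\mid G=0]
=\frac{\frac{d}{dy}\mathbb E[H\mathbf 1\{G\le y\}]\big|_{y=0}}{\frac{d}{dy}\mathbb P(G\le y)\big|_{y=0}}
=\frac{\mathbb E[H\,d(A,B)]}{\mathbb E[d(A,B)]}. \tag{1}
$$

Fix $0<b_0<b_1<\infty$ and $0<p_0<f(0)/b_0$. Let $\mathcal P$ be the set of laws of $(H,A,B)$ with

$$
|H|\le1,\qquad b_0\le B\le b_1,\qquad \mathbb E[d(A,B)]\ge p_0 .
$$

The last condition bounds the density of $G$ at zero from below; that density never exceeds $f(0)/b_0$. The minimax risk is

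$$
R_N=\inf_{\hat\theta}\ \sup_{\mathcal P}\ \mathbb E(\hat\theta-\theta)^2,
$$

where the infimum is over all estimators based on the data.

### 2.2 The GLR Benchmark

If the derivative $B$ were recorded, we could use the GLR weight

$$
w=\mathbf 1\{G\le0\}\,\frac{f'(U)}{B f(U)} .
$$

It satisfies $\mathbb E[w\mid H,A,B]=d(A,B)$ and $\mathbb E w^2\le 2C_f^2/b_0^2$. Hence $\theta=\mathbb E[Hw]/\mathbb E[w]$ can be estimated with risk $O(1/N)$. A constant $B$ cancels from the ratio, which gives CDM.

The cost of not recording $B$ will be expressed through

$$
Q(u)=\log\frac{f(0)}{f(u)},\qquad \ell_N(u)=\min\{Q(u),\log N\},\qquad J_N=1+\int_{\mathbb R}\frac{\ell_N(u)}{1+u^2}\,du .
$$

We have $1\le J_N\le1+\pi\log N$, and $J_N$ increases to $J_\infty$. The limit is finite exactly when Krein's condition holds:

$$
\int_{\mathbb R}\frac{\log f(u)}{1+u^2}\,du>-\infty. \tag{2}
$$

## 3 MAIN RESULTS

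We write $\hat h(\xi)=\int h(u)e^{-i\xi u}du$ and call the support of $\hat h$ the spectrum of $h$. Also, $\operatorname{sinc}x=(\sin x)/x$. Positive constants $c,C$ may change from line to line. They depend on $f$ and on the fixed parameters of a statement, but never on $N$.

### 3.1 A Weight without Derivatives

A kernel whose Fourier transform is flat near zero reproduces a function of bounded spectrum exactly, and it does so for all sufficiently large slopes at once. We therefore split $f$ into pieces of bounded spectrum and use a different bandwidth for each piece. To control the variance, the pieces should decay like $\sqrt f$. The first lemma bounds the spectrum needed for such decay.

Put $f_N=f+1/N$. In Lemma 1 and Theorem 2 we allow $N=\infty$ when (2) holds. In that case $f_\infty=f$ is positive everywhere, by unimodality.

**Lemma 1** There is a probability density $\phi$ with spectrum in $[-\Omega,\Omega]$, where $\Omega\le CJ_N$, such that

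$$
\int_{|z|\ge|u|}(1+|z|)\phi(z)\,dz\le C\sqrt{f_N(u)}\qquad\text{for all }u. \tag{3}
$$

*Proof.* Let $n=\lceil\log N\rceil$ and $r_j=\min\{|u|:Q(u)\ge j\}$, so that $0<r_1\le r_2\le\cdots$. The set $\{Q\ge j\}$ contains a half-line starting at $r_j$ or $-r_j$, and $\sum_{j=1}^n\mathbf 1\{Q\ge j\}\le\ell_N+1$. Integrating against $(1+u^2)^{-1}$ gives $\sum_{j=1}^n(1+r_j)^{-1}\le J_N+\pi$. Hence $\sum_{j=1}^n1/r_j\le CJ_N$. Define

$$
\Pi(z)=\operatorname{sinc}^2(z)\prod_{j=1}^n\operatorname{sinc}^2(2z/r_j),\qquad \phi=\Pi^2\Big/\!\int\Pi^2 .
$$

The spectrum of $\phi$ lies in $[-\Omega,\Omega]$ with $\Omega=4+8\sum_{j=1}^n1/r_j$. For $n=\infty$, this follows from the $L^1$ convergence of the partial products.

The elementary bounds $1-x^2/3\le\operatorname{sinc}^2x\le(1+x^2/3)^{-1}$ give

$$
1-\sigma^2z^2\le\Pi(z)\le(1+\sigma^2z^2)^{-1},\qquad \sigma^2=\frac13\Big(1+4\sum_{j=1}^nr_j^{-2}\Big).
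$$

Therefore $\int\Pi\le\pi/\sigma$ and $\int\Pi^2\ge16/(15\sigma)$, so $\int\Pi\le3\int\Pi^2$.

If $|z|\ge|u|$ and $j\le\ell_N(u)$, then $r_j\le|z|$, and the $j$th factor of $\Pi(z)$ is at most $1/4$. Thus

$$
(1+|z|)\Pi(z)\le2e^{1-\ell_N(u)}\le C\sqrt{f_N(u)} .
$$

Multiplying by $\Pi(z)/\int\Pi^2$ and integrating proves (3). □

**Theorem 2** There is a Borel function $W_N$, depending only on $f$, $b_0$ and $N$, such that for all $a\in\mathbb R$ and $|b|\ge b_0$,

$$
\big|\mathbb E\,W_N(U,a+bU)-d(a,b)\big|\le CN^{-1/2},\qquad \mathbb E\,W_N(U,a+bU)^2\le CJ_N .
$$

In particular, under (2) the weight $W_\infty$ is exactly unbiased and has uniformly bounded variance.

*Proof.* Take $\phi$ from Lemma 1. For $0<t\le1$, set

$$
F_*(u)=\int f(2u+z)\phi(z)\,dz,\qquad F_t(u)=-\int(u+z)f'\big(u+t(u+z)\big)\phi(z)\,dz .
$$

Since $f$ is Lipschitz, the fundamental theorem of calculus and Fubini's theorem give

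$$
f=F_*+\int_0^1F_t\,dt. \tag{4}
$$

We first locate the spectra of these pieces. The substitution $x=u+t(u+z)$ yields

$$
F_t(u)=-\frac1{t(1+t)}\int f'(x)\,(x+z)\,\phi(z)\,dx,\qquad z=\frac{x-(1+t)u}{t}.
$$

By unimodality, $f'(x)$ and $xf'(x)$ are integrable. The functions $\phi(z)$ and $z\phi(z)$ are bounded, continuous and integrable, with spectra in $[-\Omega,\Omega]$. Thus $F_t$ is a sum of two rescaled convolutions. It is continuous and integrable, with spectrum in $[-2\Omega/t,2\Omega/t]$. Likewise $F_*$ is continuous and integrable, with spectrum in $[-2\Omega,2\Omega]$.

Next we bound the pieces. If $|z|\le|u|$, then $x=u+t(u+z)$ has the sign of $u$, and $|x|\ge|u|$. Assumption 2 gives $f(x)\le f(u)$ and

$$
|u+z||f'(x)|\le2|x||f'(x)|\le2C_f\sqrt{f(u)} .
$$

If $|z|>|u|$, we use $f(x)\le f(0)$, $|u+z||f'(x)|\le C|z|$, and (3). Together these give

$$
|F_*(u)|+|F_t(u)|\le C\sqrt{f_N(u)}. \tag{5}
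$$

Fix a real even Schwartz function $\kappa$ with $\hat\kappa=1$ on $[-1,1]$ and spectrum in $[-2,2]$. Put $\kappa_\lambda(y)=\lambda\kappa(\lambda y)$. If $F$ is continuous and integrable with spectrum in $[-\lambda b_0,\lambda b_0]$, then for $|b|\ge b_0$,

$$
\int F(u)\kappa_\lambda(a+bu)\,du=\frac{(F*\kappa_{\lambda|b|})(-a/b)}{|b|}=\frac{F(-a/b)}{|b|}. \tag{6}
$$

Take $\lambda=2\Omega/b_0$, set $K(u,0)=0$, and for $y\ne0$ define

$$
K(u,y)=F_*(u)\kappa_\lambda(y)+\int_0^1F_t(u)\kappa_{\lambda/t}(y)\,dt.
$$

The weight is

$$
W_N(u,y)=K(u,y)/f_N(u). \tag{7}
$$

By (5), $|K(u,y)|\le C\sqrt{f_N(u)}\,\bar\kappa(y)$, where $\bar\kappa=|\kappa_\lambda|+\int_0^1|\kappa_{\lambda/t}|\,dt$. We have $\|\bar\kappa\|_1=2\|\kappa\|_1$ and, by Minkowski's inequality, $\|\bar\kappa\|_2\le3\sqrt\lambda\,\|\kappa\|_2$. Fubini's theorem therefore applies, and (4) and (6) give

$$
\int K(u,a+bu)\,du=d(a,b).
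$$

The absolute bias of $W_N$ is consequently at most

$$
\int\frac{|K(u,a+bu)|}{Nf_N(u)}\,du\le CN^{-1/2}\int\bar\kappa(a+bu)\,du\le CN^{-1/2}.
$$

Its second moment is at most $C\int\bar\kappa(a+bu)^2du\le C\lambda\le CJ_N$. □

**Corollary 3** $R_N\le CJ_N/N$.

*Proof.* Let $m$ and $p$ be the numerator and denominator on the right of (1). Define

$$
\hat m=\frac1N\sum_{i=1}^NH_iW_N(U_i,G_i),\qquad \hat p=\max\Big\{p_0,\ \frac1N\sum_{i=1}^NW_N(U_i,G_i)\Big\}.
$$

Apply Theorem 2 conditionally on $(H,A,B)$. Since $p\ge p_0$, both $\hat m$ and $\hat p$ have mean squared error at most $CJ_N/N$. Finally, $|\theta|\le1$ gives $|\hat m/\hat p-\theta|\le(|\hat m-m|+|\hat p-p|)/p_0$. □

### 3.2 Functions with a Spectral Gap

For the lower bound, we need a function whose frequencies are all of order $J_N$, but which does not average out under $f$. We obtain it by duality from the next lemma. For $\Lambda>0$, let

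$$
\chi_\Lambda(z)=\sqrt{\Lambda/\pi}\int_{-1}^1e^{-\Lambda(z-s)^2}ds .
$$

This function is even and entire. On the real line it takes values in $[0,1]$ and has integral 2. If $\Lambda\ge1$, it is at least $1/3$ on $[-1,1]$.

**Lemma 4** Given $0<\beta_0<\beta_1$, there is a constant $M$ with the following property. Let $\Lambda>0$, and let $q\ge0$ be nondecreasing on $[0,\infty)$ with

$$
\int_0^\infty \frac{q(x)}{1+x^2}\,dx\ge M\Lambda .
$$

Let $D$ be a complex function with $\int|D|\le1$ and $\int_x^\infty|D|\le e^{-q(x)}$ for all $x\ge0$. If $\hat D$ vanishes on $[\Lambda\beta_0,\Lambda\beta_1]$ or on its reflection about zero, then $|\int\chi_\Lambda D|\le3e^{-\Lambda}$.

*Proof.* Let $\xi_0$ be the center of the interval on which $\hat D$ vanishes, and let $\Gamma=\Lambda(\beta_1-\beta_0)/2$. Set

$$
D_0(u)=e^{-i\xi_0u}D(u),\qquad \mathcal C(z)=\int\frac{D_0(u)}{u-z}\,du .
$$

Then $\hat D_0=0$ on $[-\Gamma,\Gamma]$. The function $\mathcal C$ is analytic off the real line, and $|\mathcal C(z)|\le1$ for $|\operatorname{Im}z|\ge1$.

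Fix $x>0$ and $z=2x\pm i$. The function

$$
\Theta(u)=\cos\Big(\Gamma\sqrt{(u-2x)^2-x^2}\Big)
$$

is entire of exponential type $\Gamma$. On the real line, $|\Theta|\le1$ outside $[x,3x]$ and $|\Theta|\le\cosh\Gamma x$ inside. Moreover, $\Theta(z)=\cosh(\Gamma\sqrt{1+x^2})\ge\cosh\Gamma x$.

The quotient $(\Theta(u)-\Theta(z))/(u-z)$ is entire of type $\Gamma$ and square integrable. By the Paley–Wiener theorem its spectrum lies in $[-\Gamma,\Gamma]$, so it integrates to zero against $D_0$. Hence

$$
|\mathcal C(2x\pm i)|=\frac1{\Theta(z)}\left|\int\frac{\Theta(u)D_0(u)}{u-z}\,du\right|
\le\frac1{\cosh\Gamma x}+e^{-q(x)}\le3e^{-\min\{\Gamma x,\,q(x)\}} .
$$

In each of the half-planes $\pm\operatorname{Im}z\ge1$, the function $\log|\mathcal C|$ is at most the Poisson integral of its boundary values. Since $1+(t-2x)^2\le8(1+t^2)(1+x^2)$, we obtain for real $t$

$$
|\mathcal C(t\pm2i)|\le3\exp\Big(-\frac{I}{4\pi(1+t^2)}\Big),\qquad I=\int_0^\infty\frac{\min\{\Gamma x,q(x)\}}{1+x^2}\,dx. \tag{8}
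$$

We now bound $I$ from below. Put $k_1=2\beta_1+4$, $R=1+\sqrt{k_1+1}$, and $k_2=4\pi(1+R^2)(k_1+1)$. Define $L>1$ by $\frac12\Gamma\log L=k_2\Lambda$, and take $M=2k_2L$. These constants depend only on $\beta_0$ and $\beta_1$.

If $q(x_1)\ge L\Gamma x_1$ for some $x_1\ge1$, the minimum in (8) equals $\Gamma x$ on $[x_1,Lx_1]$. Then $I\ge\frac12\Gamma\log L=k_2\Lambda$. Otherwise the minimum is at least $q/L$ on $[1,\infty)$. By monotonicity, this half-line carries at least half of $\int_0^\infty q(x)(1+x^2)^{-1}dx$, so $I\ge M\Lambda/(2L)=k_2\Lambda$. In both cases,

$$
|\mathcal C(t\pm2i)|\le3e^{-(k_1+1)\Lambda}\qquad\text{for }|t|\le R .
$$

Finally, let $\Phi(z)=e^{i\xi_0z}\chi_\Lambda(z)$. Then $|\Phi(t\pm2i)|\le e^{k_1\Lambda}\chi_\Lambda(t)$. The normal tail bound gives $\int_{|t|>R}\chi_\Lambda\le2e^{-(k_1+1)\Lambda}$. Represent $\Phi$ on the real line by Cauchy's formula over the lines $\operatorname{Im}z=\pm2$, and integrate against $D_0$. This yields

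$$
\Big|\int\chi_\Lambda D\Big|=\Big|\int\Phi D_0\Big|
\le\frac1{2\pi}\sum_\pm\int|\Phi(t\pm2i)\,\mathcal C(t\pm2i)|\,dt\le\frac{6+2}{\pi}\,e^{-\Lambda}\le 3e^{-\Lambda}. \qquad\square
$$

**Lemma 5** Fix $0<\beta_0<\beta_1$ and an integer $k\ge1$. Put $\omega(u)=(1+u^2)^{2k+1}(f(u)+N^{-1/2})$. There are positive constants $c_*,J_*,C$ such that, whenever $J_N\ge J_*$, we have $\Lambda:=c_*J_N\ge1$, and some complex function $h$ with spectrum in $[\Lambda\beta_0,\Lambda\beta_1]$ satisfies

$$
\int hf=1,\qquad\int|h|^2\omega\le C .
$$

*Proof.* Let $[\beta_0',\beta_1']$ be the middle third of $[\beta_0,\beta_1]$. Let $M$ be its constant in Lemma 4, and set $c_*=1/(16M)$. By increasing $J_*\ge2$, we can make $\Lambda$ as large as needed.

The functions in $L^2(\omega)$ with spectrum in $[\Lambda\beta_0,\Lambda\beta_1]$ form a closed subspace $\mathcal E$. On it, the functional $h\mapsto\int hf$ has some norm $\eta\le1$. Let $h_0\in\mathcal E$ be its Riesz representer. Then $h_0$ has norm $\eta$, and

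$$
\int h\,(f-\overline{h_0}\,\omega)=0\qquad\text{for all }h\in\mathcal E. \tag{9}
$$

It suffices to prove $\eta\ge c$, for then $h=h_0/\eta^2$ has the required properties.

Let $s=\operatorname{sinc}^{2k+2}$ and $D=(f-\overline{h_0}\,\omega)s$. For large $\Lambda$ and $\xi\in[\Lambda\beta_0',\Lambda\beta_1']$, the function $e^{i\xi u}s(u)$ belongs to $\mathcal E$. Thus $\hat D(-\xi)=0$ by (9). For any interval $S$, the Cauchy–Schwarz inequality gives

$$
\int_S|D|\le\int_Sfs+\eta\Big(\int_Ss^2\omega\Big)^{1/2}\le C\sup_S\sqrt{f+N^{-1/2}}\le C_1\sup_Se^{-\ell_N/4}.
$$

On at least one half-line starting at zero, the integral of $\ell_N/(1+u^2)$ is at least $(J_N-1)/2\ge J_N/4=4M\Lambda$. Apply Lemma 4 to $D/C_1$, reflected if that half-line is the negative one, with $q(x)=\ell_N(\pm x)/4$. We obtain $|\int\chi_\Lambda D|\le3C_1e^{-\Lambda}$. On the other hand,

$$
\Big|\int\chi_\Lambda D\Big|\ge\frac13\int_{-1}^1fs-\eta\Big(\int s^2\omega\Big)^{1/2}\ge c-C\eta .
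$$

For $J_*$ sufficiently large, these two bounds force $\eta\ge c/(2C)$. □

### 3.3 The Lower Bound

We use $h$ to perturb the conditional mean of $H$ given the hidden coefficients. In the recorded data, the perturbation is concentrated where $|G|$ is of order $1/J_N$.

**Theorem 6** $R_N\ge cJ_N/N$.

More precisely, fix an integer $k\ge1$. For every $\varepsilon\in[N^{-1/8},1]$, the bound holds over a pair of laws in $\mathcal P$ that share the distribution of $(A,B)$. Under both laws, $A$ has a fixed density with tails of order $|a|^{-2k}$, and $\mathbb P(B\ne b_0)=\varepsilon$. The constant $c$ does not depend on $\varepsilon$.

*Proof.* We use the two-point bound (Tsybakov 2009, Theorem 2.2) in the following form. If two laws of a single observation have $\chi^2$ divergence at most $1/N$ and targets $\theta_\pm$, then every estimator based on $N$ observations has mean squared error at least $(\theta_+-\theta_-)^2/(16e)$ under one of them.

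Let $A$ have density $\nu(a)\propto(1+a^2/a_0^2)^{-k}$. Since $p_0<f(0)/b_0$, we can fix $a_0>0$ and $b'\in(b_0,b_1]$ such that $\mathbb E\,d(A,b)\ge p_0$ for all $b\in[b_0,b']$. Independently of $A$, let $B$ equal $b_0$ with probability $1-\varepsilon$ and be uniform on $(b_0,b']$ otherwise. Every $H\in\{-1,1\}$ then gives a law in $\mathcal P$.

Taking $H$ independent of $(A,B)$, with mean $\pm(8N)^{-1/2}$, gives the lower bound $c/N$. This settles the claim whenever $J_N$ is below a fixed constant. We may therefore assume that $J_N$, and hence $N$, is large.

Fix $\varrho\in(1,b'/b_0)$. Take $h$ and $\Lambda$ from Lemma 5 with $\beta_0=\varrho b_0$ and $\beta_1=b'$. By the Cauchy–Schwarz inequality, $\int(1+u^2)^k|h|\le CN^{1/4}$. Thus $\hat h$ and its first $2k$ derivatives are continuous and bounded by $CN^{1/4}$.

Let $\zeta$ be a smooth probability density supported in $[1,\varrho]$. Define

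$$
\psi(y)=\int\zeta(t)e^{-ity}dt,\qquad
\mu(a,b)=\frac\Lambda{2\pi}\int t\,\zeta(t)\,\hat h(\Lambda tb)\,e^{-i\Lambda ta}dt .
$$

Here $\psi$ is a Schwartz function with $\psi(0)=1$, and $\mu(a,b)=0$ unless $b\in[b_0,b']$. Fourier inversion in the variable $\Lambda tb$ gives

$$
\int\mu(y-bu,b)\,db=h(u)\,\psi(\Lambda y). \tag{10}
$$

A direct bound for $|a|\le1$, and $2k$ integrations by parts in $t$ for $|a|>1$, give

$$
|\mu(a,b)|\le C\Lambda N^{1/4}\nu(a). \tag{11}
$$

Set $\gamma=c_0\sqrt{\Lambda/N}$, where $c_0\le1$ will be chosen below. Define two laws by

$$
\mathbb E_\pm[H\mid A=a,B=b]=\pm\gamma\,\frac{(b'-b_0)\operatorname{Re}\mu(a,b)}{\varepsilon\,\nu(a)}\,\mathbf 1\{b>b_0\}.
$$

By (11), the right side has absolute value at most $C\Lambda^{3/2}N^{-1/8}$. Since $\Lambda\le C\log N$, this is at most $1/2$ for large $N$, and both laws are well defined.

We first compute the targets. Substituting $a=-bu$ and using (10),

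$$
\mathbb E_\pm[H\,d(A,B)]=\pm\gamma\operatorname{Re}\int f(u)\int\mu(-bu,b)\,db\,du=\pm\gamma\operatorname{Re}\int fh=\pm\gamma .
$$

The common denominator in (1) is at most $f(0)/b_0$, so $\theta_+-\theta_-\ge2\gamma b_0/f(0)$.

It remains to bound the divergence. Under both laws, the density of $G$ given $U=u$ is

$$
p(y\mid u)=\mathbb E\,\nu(y-Bu)\ge c\,(1+y^2)^{-k}(1+u^2)^{-k}.
$$

By (10), the density of $(H,U,G)$ at $(j,u,y)$, for $j\in\{-1,1\}$, is

$$
\tfrac12f(u)\big[p(y\mid u)\pm j\Delta(u,y)\big],\qquad \Delta(u,y)=\gamma\operatorname{Re}[h(u)\psi(\Lambda y)].
$$

The bound on the conditional means gives $|\Delta|\le p/2$. The $\chi^2$ divergence is therefore at most

$$
8\iint\frac{f(u)\Delta(u,y)^2}{p(y\mid u)}\,dy\,du
\le C\gamma^2\int|h|^2\omega\int|\psi(\Lambda y)|^2(1+y^2)^k\,dy
\le\frac{C\gamma^2}\Lambda=\frac{Cc_0^2}N .
$$

Choose $c_0$ so that this is at most $1/N$. The two-point bound gives $R_N\ge c\gamma^2\ge cJ_N/N$. □

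**Corollary 7** Under Assumptions 1 and 2,

$$
c\,J_N/N\le R_N\le C\,J_N/N\qquad\text{for all }N\ge2 .
$$

Moreover, the following are equivalent:

(i) Krein's condition (2) holds.

(ii) There is a Borel function $W$ such that $\mathbb E\,W(U,G)^2<\infty$ and $\mathbb E\,W(U,G)=\mathbb E\,d(A,B)$ for every law of $(A,B)$ on $\mathbb R\times[b_0,b_1]$.

(iii) $R_N=O(1/N)$.

When they hold, $\mathbb E[H\mid G=0]=\mathbb E[H\,W(U,G)]/\mathbb E[W(U,G)]$ throughout $\mathcal P$.

*Proof.* The bounds are Corollary 3 and Theorem 6. Theorem 2 shows that (i) implies (ii).

Under (ii), point masses give $\mathbb E\,W(U,a+bU)=d(a,b)$, and the ratio formula follows. The second moments are bounded uniformly in $(a,b)$. Otherwise, placing mass $2^{-j}$ at a point with second moment above $2^j$, for each $j\ge1$, would contradict (ii). The proof of Corollary 3 now gives (iii).

Under (iii), Theorem 6 shows that $J_N$ is bounded, which is (i). □

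## 4 EXAMPLES

The first example evaluates the rate for common inputs. The other two show how the conclusions change when the model is altered.

### 4.1 Example 1: Common Inputs and an Option with Hidden Volatility

Suppose that $Q(u)$ is of order $|u|^\beta$ for large $|u|$. Splitting the integral at $r=(\log N)^{1/\beta}$ shows that $J_N$ is of order $1+\int_1^ru^{\beta-2}du+r^{\beta-1}$. If $f$ vanishes on a half-line, then $J_N$ is of order $\log N$. Table 1 lists the resulting rates. Each density satisfies Assumption 2 after centering at its mode.

Table 1: Order of $NR_N$ as $N\to\infty$. With the derivative recorded, every entry would be 1.

| Input distribution | Order of $NR_N$ |
|---|---|
| Student's $t$, any degrees of freedom | $1$ |
| $f\propto\exp(-(1+u^2)^{\beta/2})$, $0<\beta<1$ | $1$ |
| Logistic or Laplace | $\log\log N$ |
| Normal | $\sqrt{\log N}$ |
| $f\propto\exp(-(1+u^2)^{\beta/2})$, $\beta>1$ | $(\log N)^{1-1/\beta}$ |
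| Lognormal; gamma or beta with shape parameters at least 3 | $\log N$ |

The lognormal entry shows that one heavy tail is not enough.

The normal row applies to a variant of the put option experiment of Zhou, Fu, and Ryzhov (2021). Let the log price be a jump-diffusion driven by a Brownian motion $Z$, with conditioning time $t$ and maturity $T$. Suppose that each run independently draws its volatility $\sigma$ from a compact interval in $(0,\infty)$ and does not record it. Let $U$ be the standardized value of $Z_t-(t/T)Z_T$.

Then $U$ is independent of $Z_T$, $\sigma$ and the jumps, and hence of the payoff. The log price at time $t$ is affine in $U$, with slope $\sigma\sqrt{t(T-t)/T}$. Additivity fails, but the weight (7) gives mean squared error $O(\sqrt{\log N}/N)$. Theorem 6 shows that this order is optimal over $\mathcal P$. It makes no claim about estimators that exploit the particular option model.

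### 4.2 Example 2: A Hidden Nonlinear Term

Consider $G=A+U+V\tanh U$, where $(A,V)$ is hidden and independent of $U$, and $0\le V\le v_1$. The slope lies in $[1,1+v_1]$ and the second derivative is bounded. Under Assumption 2, the GLR weight thus has bounded variance. Here heavy tails cannot replace the derivatives.

**Proposition 8** Let $f$ be any continuous density, and let $v_1>0$. No Borel function $W$ has the following two properties: $W(U,G)$ is integrable under every law of $(A,V)$ on $\mathbb R\times[0,v_1]$, and for every fixed $(A,V)=(a,v)$ its mean is the density of $G$ at zero.

*Proof.* Suppose that $W$ exists. Taking $A$ Cauchy and $V=0$ gives

$$
\int\frac{\mathbb E|W(U,a+U)|}{1+a^2}\,da<\infty. \tag{12}
$$

Multiply the unbiasedness identity at $(a,v)$ by a Schwartz function $g(a)$ and integrate. After a shift of $a$,

$$
\mathbb E\int W(U,a+U)\,g(a-v\tanh U)\,da=\mathbb E\,g(-U-v\tanh U).
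$$

Condition (12) and the boundedness of $\tanh$ justify Fubini's theorem and repeated differentiation in $v$. Define

$$
\Delta_g(u)=\int W(u,a+u)g(a)\,da-g(-u).
$$

The $k$th right derivative at $v=0$ gives $\mathbb E[\tanh^k(U)\,\Delta_{g^{(k)}}(U)]=0$.

If the spectrum of $g$ avoids zero, then $g$ is the $k$th derivative of a Schwartz function for every $k$. Hence $\mathbb E[\tanh^k(U)\Delta_g(U)]=0$ for all $k\ge0$. Since $\tanh$ is bounded and injective, the Weierstrass theorem gives $\Delta_g(U)=0$ almost surely.

Apply this to $g(a)=e^{ina}\kappa(a)$ for integers $n\ge3$, with $\kappa$ as in Theorem 2. By (12) and the Riemann–Lebesgue lemma, the integral in $\Delta_g(U)$ tends to zero almost surely as $n\to\infty$. Thus $\kappa(-U)=0$ almost surely. This is impossible, because $\kappa$ is a nonzero entire function. □

### 4.3 Example 3: Bounded Coefficients

The intercept in Theorem 6 can have any prescribed number of finite moments. In general, it cannot be taken to be bounded.

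**Proposition 9** Let $f$ be a positive real-analytic density on $\mathbb R$, and let $S\subset\mathbb R\times(0,\infty)$ be compact. There is a bounded Borel function $W$ with $\mathbb E\,W(U,a+bU)=d(a,b)$ for all $(a,b)\in S$.

*Proof.* Enclose $S$ in a disk with center $(0,m)$ and radius $r<m$. Write $(a,b)=(0,m)+rv$ with $|v|\le1$, and let $e_\varphi=(\cos\varphi,\sin\varphi)$. Let $P_k$ be the Chebyshev polynomial of the second kind, so that $|P_k|\le k+1$ on $[-1,1]$. We use three published facts.

(a) A function that is real-analytic near a closed disk is approximated there by polynomials of degree less than $k$ with uniform error $C\rho^k$, for some $\rho<1$ (Siciak 1962).

(b) The functions $\pi^{-1/2}P_k(v\cdot e_{j\pi/(k+1)})$, for $0\le j\le k<\infty$, form an orthonormal basis of $L^2$ of the unit disk. Those with index $k$ are orthogonal to all polynomials of lower degree (Logan and Shepp 1975).

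(c) A real trigonometric polynomial of degree at most $k$ that is bounded in absolute value by 1, outside a set of measure at most $\delta\le\pi/2$ per period, is bounded everywhere by $e^{4k\delta}$ (Borwein and Erdélyi 1995, Theorem 5.1.2).

By (a) and (b),

$$
d(a,b)=\sum_{k\ge0}\sum_{j=0}^kc_{kj}P_k(v\cdot e_{j\pi/(k+1)}),\qquad|c_{kj}|\le C\rho^k,
$$

with uniform convergence on the disk. Fix $s\in(0,\pi/12]$ with $\rho e^{24s}<1$, and let $I=[-\pi/2+s,\pi/2-s]$.

Consider real trigonometric polynomials $T$ of degree at most $k$ with $T(\varphi+\pi)=(-1)^kT(\varphi)$. By Markov's inequality, $|T|\le s^{-1}\int_I|T|$ outside a set of measure at most $6s$ per period. Fact (c) gives $\|T\|_\infty\le s^{-1}e^{24ks}\int_I|T|$. By the Hahn–Banach theorem, there are Borel functions $g_k$ such that, for all these $T$,

$$
\sum_{j=0}^kc_{kj}T\Big(\frac{j\pi}{k+1}\Big)=\int_Ig_kT,\qquad |g_k|\le C(k+1)(\rho e^{24s})^k .
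$$

Apply this to $T(\varphi)=P_k(v\cdot e_\varphi)$, sum over $k$, and substitute $u=\tan\varphi$. The result is the required identity for

$$
W(u,y)=\frac{\mathbf 1\{|u|\le\cot s\}}{(1+u^2)f(u)}\sum_{k\ge0}g_k(\arctan u)\,P_k\Big(\frac{y-mu}{r\sqrt{1+u^2}}\Big),
$$

where $W$ is set to zero if the argument of $P_k$ lies outside $[-1,1]$. The series converges uniformly, so $W$ is bounded. □

## 5 CONCLUSION

We have determined, up to constants, the value of the pathwise derivative used by GLR for affine outputs with an unrestricted hidden intercept and a hidden slope away from zero. For inputs satisfying Assumption 2, it is the factor $J_N$ in mean squared error. Under Krein's condition, the data used by CDM suffice for an exact ratio representation with finite variance. When the condition fails, no estimator based on these data attains the GLR rate uniformly.

The leading constants remain open, as do the minimax rate for the nonlinear model of Example 2 and the transition between bounded and polynomially tailed intercepts.
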